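\documentclass[11pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\matA}{\mat{A}}
\newcommand{\matB}{\mat{B}}
\newcommand{\matC}{\mat{C}}
\newcommand{\matD}{\mat{D}}
\newcommand{\matI}{\mat{I}}
\newcommand{\matK}{\mat{K}}
\newcommand{\matM}{\mat{M}}
\newcommand{\matP}{\mat{P}}
\newcommand{\matS}{\mat{S}}
\newcommand{\matV}{\mat{V}}
\newcommand{\matX}{\mat{X}}
\newcommand{\matY}{\mat{Y}}
\newcommand{\matZ}{\mat{Z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
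\newcommand{\z}{\mathbf{z}}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\LNormS}[1]{\|#1\|_{L^2}^2}
\newcommand{\BigLNormS}[1]{\Bigl\|#1\Bigr\|_{L^2}^2}

\title{A Short Analysis of Sketching and Preconditioning\\
for Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel ridge regression leads to a dense linear system on which iterative
solvers can be slow. Avron, Clarkson and Woodruff proved that, for the
polynomial kernel, \textsc{TensorSketch} gives a preconditioner with constant
condition number once the sketch size is quadratic in the statistical
dimension. Their proof imports a matrix multiplication bound for
\textsc{TensorSketch}, which is established by sorting quadruples of
multi-indices into $3^q$ pairing patterns, $q$ being the degree of the kernel.
We prove the same theorem without importing that bound and without any
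pairing patterns. The hash collisions are absorbed into the coefficients of a
quadratic form in the random signs, and a one-line inequality is then applied
$q$ times. The only result we quote is the textbook convergence rate of
conjugate gradients.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

{\em Kernel Ridge Regression (KRR)} fits a function
$f(\x)=\sum_{\ell=1}^n c_\ell\, k(\x_\ell,\x)$ to examples
$(\x_1,y_1),\dots,(\x_n,y_n)\in\R^d\times\R$, where $k$ is a kernel. For a
regularization parameter $\lambda>0$, the coefficient vector is determined by
\begin{equation}
  \label{eq:krr}
  (\matK+\lambda\matI_n)\vc=\y\,,
\end{equation}
with $\matK_{\ell m}\equiv k(\x_\ell,\x_m)$ and $\y\equiv[y_1\cdots y_n]^\T$.

Avron, Clarkson and Woodruff~\cite{ACW17} solve~\eqref{eq:krr} by
Preconditioned Conjugate Gradients (PCG). Their preconditioner replaces
$\matK$ by $\matZ\matZ^\T$, where $\matZ$ holds $s$ random features of each
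example. Their main theorem concerns the polynomial kernel
$k(\x,\z)=(\x^\T\z)^q$ and the \textsc{TensorSketch} feature map. It says
that, with probability at least $1-\delta$, PCG reaches accuracy $\epsilon$ in
$\lceil\frac{\sqrt3}{2}\ln(2/\epsilon)\rceil$ iterations whenever
$s\geq4(2+3^q)s_\lambda(\matK)^2/\delta$. Here
\begin{equation*}
  s_\lambda(\matK)\equiv\Tr\bigl((\matK+\lambda\matI_n)^{-1}\matK\bigr)
\end{equation*}
is the {\em statistical dimension}.

The argument in~\cite{ACW17} is a reduction to the approximate matrix
multiplication lemma of Avron, Nguyen and Woodruff~\cite{ANW14}, and the
difficulty lies in that lemma. \textsc{TensorSketch} generates $d^q$ signs and
$d^q$ hash values from only $qd$ of each, and for $q\geq2$ these signs are not
$4$-wise independent. The usual variance calculation for a sketch therefore
leaves many cross terms, which have to be identified and bounded.

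\subsection{Contributions}

We give a complete proof of the theorem in which these cross terms are never
written down. The error of the preconditioner is a quadratic form in the
signs. Its coefficients are random matrices that depend on the hash functions,
and we retain a single fact about them: the mean square of coefficient $(i,j)$
is at most a product $u_iv_j$. Averaging over one of the $q$ sign functions
preserves a bound of this shape and costs a factor of $3$. Doing so $q$ times
bounds the error.

The whole probabilistic analysis thus consists of the collision probability of
one pair of indices and inequality~\eqref{eq:step} below. It needs no sum over
quadruples of multi-indices, no joint collision probabilities, and no separate
passage from vectors to matrices. The contribution is the proof. The constant
$3^q$ that we get in place of $2+3^q$ also follows from known variance bounds.

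\subsection{Related Work}

\textsc{TensorSketch} is due to Pagh~\cite{Pagh13} and to Pham and
Pagh~\cite{PP13}. Its analysis in~\cite{ANW14} expands a second moment over
quadruples of multi-indices, groups the surviving terms by the way the four
indices pair up in each of the $q$ coordinates, and estimates each group by
repeated use of Cauchy--Schwarz. Mazumder~\cite[Theorem~4.4]{Mazumder26}
recently gave a self-contained proof, also by pairing patterns, with the
constant $3^q-1$ and with $2$-wise independent hash functions.

The closest argument to ours is the revised analysis of Pham and
Pagh~\cite[Theorem~9]{PP25}, from which we take the idea that the hash
functions need only supply a factor $1/s$. They expand the second moment and
compare it with that of a sketch that has signs but no hashing. Their inputs
are tensor powers $\x^{\otimes q}$, for which the latter moment factors over
the $q$ coordinates. The preconditioning theorem involves linear combinations
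of tensor powers, which their statement does not cover. To extend their
argument one would follow the expansion and comparison with a second
ingredient, the fourth moment bound for arbitrary tensors of Braverman et
al.~\cite[Lemma~4.1]{BCLMO10}. Lemma~\ref{lem:signs} replaces both steps, and
the fourth moment bound is its special case with fixed scalar coefficients
$w_iw_j$.

The tools in our proof are classical. Inequality~\eqref{eq:step} is the
variance calculation of Alon, Matias and Szegedy~\cite{AMS99}, carried out with
coefficients in a Hilbert space. Removing one source of randomness at a time is
how Bonami's lemma is usually proved~\cite[Section~9.1]{ODonnell14}; see also
the tensor Khintchine inequality of Ahle et al.~\cite{AhleEtAl20}. What we add
is an induction hypothesis that allows random coefficients, so that the hash
functions pass through the induction untouched. The idea of normalizing the
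feature matrix so that its squared Frobenius norm is $s_\lambda(\matK)$ comes
from~\cite{ACW17}. We implement it with the usual symmetric square root in
place of their $\lambda$-LQ factorization.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Basic Definitions and Notation}

We write $[d]=\{1,\dots,d\}$. The letters $a,b$ stand for elements of $[d]$ and
$i,j$ for multi-indices, and $ia$ is $i$ with $a$ appended. The indicator of an
event is $\mathbf{1}[\cdot]$. The Euclidean and spectral norms are
$\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and
$\|\x\|_{\matA}^2\equiv\x^\T\matA\x$ when $\matA$ is positive definite. For a
random matrix $\matY$ we put
\begin{equation*}
  \LNormS{\matY}\equiv\E\|\matY\|_F^2\,.
\end{equation*}
This is the norm of the inner product $\E\Tr(\matX^\T\matY)$. A random function
is {\em $r$-wise independent} if its values at any $r$ or fewer distinct points
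are independent and uniformly distributed.

\subsection{Random Feature Maps}

The tensor power $\x^{\otimes q}\in\R^{d^q}$ has entries
$x_{i_1}\cdots x_{i_q}$ for $i\in[d]^q$, so that
$(\x^\T\z)^q=(\x^{\otimes q})^\T\z^{\otimes q}$. Take $2$-wise independent hash
functions $h_1,\dots,h_q:[d]\to\mathbb{Z}/s\mathbb{Z}$ and $4$-wise independent
sign functions $g_1,\dots,g_q:[d]\to\{+1,-1\}$, all $2q$ of them mutually
independent. (This includes the setting of~\cite{ACW17}, where the hash
functions are $3$-wise independent.) Set
\begin{equation*}
  H(i)\equiv\sum_t h_t(i_t) \pmod s\,,\qquad G(i)\equiv\prod_t g_t(i_t)\,,
\end{equation*}
where $t$ runs over the coordinates of $i$. Column $i$ of the
\textsc{TensorSketch} matrix $\matS\in\R^{s\times d^q}$ has $G(i)$ in row
$H(i)$ and zeros elsewhere. The feature map is
$\varphi(\x)\equiv\matS\x^{\otimes q}$.

Distinct $i,j\in[d]^q$ differ in some coordinate $t$, and then
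$h_t(i_t)-h_t(j_t)$ is uniform and independent of the other hash functions.
Hence
\begin{equation}
  \label{eq:collision}
  \Pr[H(i)=H(j)]=1/s\qquad(i\neq j)\,.
\end{equation}

\section{Random Features Preconditioning}
\label{sec:algorithm}

\subsection{Algorithm}

Let $\matZ\in\R^{n\times s}$ have rows
$\varphi(\x_1)^\T,\dots,\varphi(\x_n)^\T$, and abbreviate
\begin{equation*}
  \matA\equiv\matK+\lambda\matI_n\,,\qquad
  \matM\equiv\matZ\matZ^\T+\lambda\matI_n\,.
\end{equation*}
The algorithm of~\cite{ACW17} runs PCG on $\matA\vc=\y$ with preconditioner
$\matM$ and initial guess zero.

We use the standard error bound for PCG in exact
arithmetic~\cite[Sections~9 and~12]{Shewchuk94}. For any positive definite
$\matA$ and $\matM$, if the ratio of the largest to the smallest eigenvalue of
$\matM^{-1}\matA$ is at most $\kappa$, then the iterate $\tilde{\vc}$ obtained
from zero after $T$ steps satisfies
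\begin{equation}
  \label{eq:pcg}
  \|\tilde{\vc}-\vc\|_{\matA}
  \leq2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{T}\|\vc\|_{\matA}
  \leq2e^{-2T/\sqrt\kappa}\,\|\vc\|_{\matA}\,.
\end{equation}

\subsection{Analysis}
\label{sec:analysis}

The following is Theorem~1 of~\cite{ACW17}, with $2+3^q$ lowered to $3^q$.

\begin{thm}
  \label{thm:main}
  Let $\lambda>0$ and $\epsilon,\delta\in(0,1)$. Suppose that $\matK$ is the
  matrix of the kernel $k(\x,\z)=(\x^\T\z)^q$ on $\x_1,\dots,\x_n$, and that
  $\matZ$ is formed using \textsc{TensorSketch} with
  \begin{equation}
    \label{eq:sbound}
    s\geq4\cdot3^q\,s_\lambda(\matK)^2/\delta
  \end{equation}
  features. Run PCG on~\eqref{eq:krr} from the zero vector, with preconditioner
  $\matZ\matZ^\T+\lambda\matI_n$, for
  \begin{equation*}
    T=\left\lceil\frac{\sqrt3}{2}\ln(2/\epsilon)\right\rceil
  \end{equation*}
  iterations. With probability at least $1-\delta$, the output $\tilde{\vc}$
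  and the exact solution $\vc$ satisfy
  \begin{equation*}
    \|\tilde{\vc}-\vc\|_{\matK+\lambda\matI_n}
    \leq\epsilon\|\vc\|_{\matK+\lambda\matI_n}\,.
  \end{equation*}
\end{thm}

\begin{rem*}
  As noted in~\cite{ACW17}, this also covers the kernel $(\x^\T\z+\gamma)^q$
  with $\gamma\geq0$: append the coordinate $\sqrt\gamma$ to every example.
\end{rem*}

The proof rests on one lemma. Its coefficients $\matY_{ij}$ may depend on one
another in any way.

\begin{lem}
  \label{lem:signs}
  Let $(\matY_{ij})_{i,j\in[d]^q}$ be a family of random matrices of a common
  size, independent of $(g_1,\dots,g_q)$. If $\LNormS{\matY_{ij}}\leq u_iv_j$
  for all $i,j$, where $u_i,v_j\geq0$ are constants, then
  \begin{equation*}
    \BigLNormS{\sum_{i,j}G(i)G(j)\matY_{ij}}
    \leq3^q\Bigl(\sum_iu_i\Bigr)\Bigl(\sum_jv_j\Bigr)\,.
  \end{equation*}
\end{lem}

\begin{proof}
  First let $q=1$ and $g=g_1$. By $4$-wise independence, the random variables
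  $1$ and $g(a)g(b)$, $a<b$, are orthonormal. They are also independent of the
  coefficients, so
  \begin{equation}
    \label{eq:step}
    \begin{aligned}
      \BigLNormS{\sum_{a,b}g(a)g(b)\matY_{ab}}
      &=\BigLNormS{\sum_a\matY_{aa}}
        +\sum_{a<b}\LNormS{\matY_{ab}+\matY_{ba}}\\
      &\leq\Bigl(\sum_a\sqrt{u_av_a}\Bigr)^2+2\sum_{a\neq b}u_av_b
      \;\leq\;3\Bigl(\sum_au_a\Bigr)\Bigl(\sum_bv_b\Bigr)\,,
    \end{aligned}
  \end{equation}
  by the triangle and Cauchy--Schwarz inequalities.

  For $q>1$, the sum in the lemma equals $\sum_{a,b}g_q(a)g_q(b)\matX_{ab}$,
  where
  \begin{equation*}
    \matX_{ab}\equiv\sum_{i,j\in[d]^{q-1}}G(i)G(j)\matY_{ia,jb}\,.
  \end{equation*}
  The family $(\matX_{ab})$ is independent of $g_q$, and by induction
  $\LNormS{\matX_{ab}}\leq(3^{q-1}\sum_iu_{ia})(\sum_jv_{jb})$. Applying the
  case $q=1$ to this family gives the claim.
\end{proof}

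\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\matV\in\R^{n\times d^q}$ have rows $(\x_\ell^{\otimes q})^\T$, so that
  $\matK=\matV\matV^\T$ and $\matZ=\matV\matS^\T$. The columns $\vb_i$ of
  $\matB\equiv\matA^{-1/2}\matV$ satisfy
  $\sum_i\|\vb_i\|_2^2=\Tr(\matA^{-1}\matK)=s_\lambda(\matK)$.
  Entry $(i,j)$ of $\matS^\T\matS$ is $G(i)G(j)\mathbf{1}[H(i)=H(j)]$, which is
  $1$ when $i=j$. Therefore
  \begin{equation*}
    \bm{\Delta}\equiv\matA^{-1/2}\matM\matA^{-1/2}-\matI_n
    =\matB(\matS^\T\matS-\matI_{d^q})\matB^\T
    =\sum_{i,j}G(i)G(j)\matY_{ij}\,,
  \end{equation*}
  where $\matY_{ij}\equiv\mathbf{1}[i\neq j,\ H(i)=H(j)]\,\vb_i\vb_j^\T$.
  These matrices depend only on the hash functions, and
  $\LNormS{\matY_{ij}}\leq\|\vb_i\|_2^2\|\vb_j\|_2^2/s$
  by~\eqref{eq:collision}. Markov's inequality, Lemma~\ref{lem:signs} with
  $u_i=v_i=\|\vb_i\|_2^2/\sqrt s$, and~\eqref{eq:sbound} give
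  \begin{equation*}
    \Pr\bigl[\|\bm{\Delta}\|_F>\tfrac12\bigr]
    \leq4\LNormS{\bm{\Delta}}
    \leq4\cdot3^q\,s_\lambda(\matK)^2/s
    \leq\delta\,.
  \end{equation*}
  When $\|\bm{\Delta}\|_F\leq\frac12$, the eigenvalues of
  $\matI_n+\bm{\Delta}$ lie in $[\frac12,\frac32]$. Those of $\matM^{-1}\matA$
  are their reciprocals, so~\eqref{eq:pcg} holds with $\kappa=3$, and
  $2e^{-2T/\sqrt3}\leq\epsilon$ by the choice of $T$.
\end{proof}

\subsection{Other Feature Maps}

The proof of Theorem~\ref{thm:main} is complete, and nothing in it depends on
this subsection. We record that the matrix multiplication bound, which was the
input to the original proof, is itself a consequence of Lemma~\ref{lem:signs}.
The hashing can even be replaced by any random matrix whose columns are nearly
orthonormal in mean square.

\begin{prop}
  \label{prop:amm}
  Let $\matS=\matP\matD$, where $\matD$ is diagonal with entries $G(i)$, and
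  $\matP\in\R^{s\times d^q}$ is independent of $(g_1,\dots,g_q)$. Suppose that
  the columns $\vp_i$ of $\matP$ are unit vectors with
  $\E(\vp_i^\T\vp_j)^2\leq1/s$ for $i\neq j$. Then for all fixed matrices
  $\matB,\matC$ with $d^q$ columns,
  \begin{equation*}
    \E\|\matB\matS^\T\matS\matC^\T-\matB\matC^\T\|_F^2
    \leq\frac{3^q}{s}\|\matB\|_F^2\|\matC\|_F^2\,.
  \end{equation*}
\end{prop}

\begin{proof}
  Let $\vb_i$ and $\vc_j$ be the columns of $\matB$ and $\matC$. Apply
  Lemma~\ref{lem:signs} with
  $\matY_{ij}=\mathbf{1}[i\neq j](\vp_i^\T\vp_j)\,\vb_i\vc_j^\T$,
  $u_i=\|\vb_i\|_2^2/s$ and $v_j=\|\vc_j\|_2^2$.
\end{proof}

For \textsc{TensorSketch}, $\vp_i$ is the standard basis vector indexed by
$H(i)$, and Markov's inequality recovers the lemma of~\cite{ANW14}. Taking
$\matB=\matC=\matA^{-1/2}\matV$ shows that Theorem~\ref{thm:main} holds for
every sketch covered by the proposition.

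\section{Conclusions}
\label{sec:conclusions}

The preconditioning guarantee of Avron, Clarkson and Woodruff needs no
combinatorial study of \textsc{TensorSketch}. Each factor in the sketch size
has a direct source: $s_\lambda(\matK)^2$ is the total weight of the pairs of
columns that might collide, each sign function contributes a $3$, and
$4/\delta$ comes from Markov's inequality. Like the original, the bound is
exponential in $q$ and quadratic in the statistical dimension. Sketches with
better dependence on both are constructed in~\cite{AhleEtAl20}.

\end{document}
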